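# The Capacity of a Threshold Gate at Every Sparsity Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baldi and Vershynin asked how many linear threshold gates of $n$ Boolean inputs fire on exactly $s$ input vectors. We prove that this number is $(Gs/n)^n$, where $G$ has order $\sqrt\kappa$ for $\exp(\log^3 n)\le s\le 2^{n-1}$, and
$$\kappa=\min\Big\{\frac{\log s}{\log(2n/\log s)},\ \log\frac{2^n}{s}\Big\}.$$
For example, gates with $2^{\alpha n}$ true points, $0<\alpha<1$, have capacity $\alpha n^2-\frac12 n\log_2 n+O_\alpha(n)$ bits. A separate construction shows that sparser gates obey a different law: $G$ first grows like $\kappa$, and then stays at $\log n$, up to a factor $\log\log n$. The main lower bound comes from the Jacobian of a smoothed Chow parameter map. It uses no singularity estimates for random matrices.

## 1. Introduction

The cardinal capacity of a class of gates is the binary logarithm of its size. It is the number of bits that learning must supply to select one gate from the class. Here we study how this quantity depends on how often the gate fires.

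### 1.1. Counting Threshold Gates

Schläfli's bound on hyperplane arrangements shows that there are at most $(C2^n/n)^n$ threshold gates of $n$ inputs. Zuev [14] proved that their capacity is $(1+o(1))n^2$. Kahn, Komlós and Szemerédi [8] sharpened this to $n^2-n\log_2 n+O(n)$. For more recent work on the total count, see [7, 13]. These results concern all gates together, and do not control the tiny fraction that rarely fire.

### 1.2. Counting Sparse Threshold Gates

Baldi and Vershynin [1] showed that sparse targets let a neuron store more memories. They left open the number of gates that fire on a fraction $p$ of the cube, and suggested two formulas for it. Neither can hold in general. The first, $2^{n^2-2^n}\binom{2^n}{p2^n}$, is less than one when $p\le 1/4$ and $n$ is large. The second is $\binom{D}{pD}$, where $D$ is the number of inputs needed to tell all threshold gates apart. Since the zero function must be told apart from the indicator of every vertex, $D=2^n$, and this formula counts all $p$-sparse Boolean functions.

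The closest earlier result is in Zuev's paper [14], which gives asymptotics for the logarithm of the count in several ranges of $s=p2^n$. We could consult only its abstract, and we claim no novelty for the leading term. Our aim is precision $O(n)$, that is, a bounded number of bits per synapse, uniformly as $p\to0$. We reach it for all $s$ outside one quasipolynomial window, where the error is $O(n\log\log\log n)$.

The relation between halfspaces and entropy on the cube goes back to Dyer, Füredi and McDiarmid [5]. Factors resembling our $\kappa^{n/2}$ occur in lower bounds for the number of facets of random $0/1$ polytopes [2, 6]. Our upper bound uses the sampling method of Clarkson and Shor [4], and a rounding of weights in the spirit of [11].

## 2. Basic Framework and Notation

### 2.1. Caps

A *cap* is a subset of $\{0,1\}^n$ cut out by a halfspace, or equivalently the set of true points of a threshold gate. Let $T(n,s)$ count the caps of size $s$, and $T(n,\le s)$ those of size at most $s$. We identify a binary vector $x$ with its support, whose size is $|x|$.

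Logarithms are natural unless a base is shown. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such factors. We always assume that $n$ exceeds a large absolute constant. Put
$$\kappa_1=\frac{\log s}{\log(2n/\log s)},\qquad \kappa_2=\log\frac{2^n}{s},\qquad \kappa=\min(\kappa_1,\kappa_2).$$

For $y\in[0,1]^n$, let $H(y)$ be the sum of the binary entropies of the $y_i$. Every distribution on the cube with mean $y$ has entropy at most $H(y)$. For a weight vector $\theta$, let $P_\theta(x)=e^{-\langle\theta,x\rangle}/Z_\theta$ be the associated product measure on the cube.

### 2.2. Classical Tools

Besides the standard inequalities for independent sums, we use three results.

- **Chow's theorem [3].** Among the subsets of a finite family of vectors, one cut out by a halfspace is determined by its cardinality and its sum.
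- **Pajor's lemma [10].** A finite family $\mathcal F$ of sets shatters at least $|\mathcal F|$ sets.
- **Talagrand's inequality [12].** If $x\in\{0,1\}^n$ has independent coordinates and $f\ge0$ is convex and 1-Lipschitz, then $\mathbb P\{|f(x)-(\mathbb Ef^2)^{1/2}|\ge u\}\le Ce^{-cu^2}$.

### 2.3. Adding Inputs

The following is the usual induction step of threshold logic [9].

**Lemma 2.1.** *If $s\le 2^n$, then $T(n+1,s)\ge T(n,\le s)$. If $s'\le 2^n$ and $m\ge1$, then for every $s$,*
$$T(n+m,\le s+s')\ge (s'/m)^m\,T(n,\le s).$$

*Proof.* Represent a cap by weights with distinct subset sums. By choosing the weight of a new input, we can place any number $j\in\{0,\dots,2^n\}$ of true points in the new half of the cube. For the first claim, choose $j$ to make the total $s$. For the second, repeat the step $m$ times with $0\le j\le s'/m$. ∎

## 3. Capacity at Every Sparsity Level

**Question 3.1** ([1]). *What fraction of the threshold gates of $n$ inputs fire on a fraction $p$ of the cube?*

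**Theorem 3.2 (Capacity of sparse gates).** *Let $n\le s\le 2^{n-1}$, and define $G$ by $T(n,s)=(Gs/n)^n$.*

1. *If $\log s\ge\log^3 n$, then $G\asymp\sqrt\kappa$.*
2. *If $\log s\le\log^3 n$, then $\kappa\asymp\log s/\log n$ and*
$$c\min\Big(\kappa,\frac{\log n}{\log\log n}\Big)\le G\le C\min(\kappa,\log n).$$

The answer to Question 3.1 is therefore $(pG)^ne^{O(n)}$. Here are some special cases.

1. If $2^{-n/2}\le p\le 1/2$, the fraction is $\big(p\sqrt{\log(1/p)}\big)^ne^{O(n)}$.
2. If $s=\lfloor2^{\alpha n}\rfloor$ with $0<\alpha<1$, the capacity is $\alpha n^2-\frac12n\log_2n+O_\alpha(n)$.
3. If $s=\lfloor2^{n^\alpha}\rfloor$ with $0<\alpha<1$, it is $n^{1+\alpha}-(1-\frac\alpha2)n\log_2n-\frac12n\log_2\log n+O_\alpha(n)$.
4. If $s=n^k$ with $1\le k\le\log n/\log\log n$, it is $(k-1)n\log_2n+n\log_2k+O(n)$.

The remaining sizes follow at once. Complementation gives $T(n,s)=T(n,2^n-s)$. For $1\le s\le n$, Lemma 2.1 gives $2^{n-1}\le T(n,s)\le T(n+1,n+1)\le C^n$.

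Theorem 3.2 is deduced from the next three results, which are proved in Sections 4–6.

**Theorem 3.3 (Lower bound).** *There is an absolute constant $\kappa_0$ such that $\kappa\ge\kappa_0$ implies $T(n,\le Cs)\ge(cs\sqrt\kappa/n)^n$.*

**Theorem 3.4 (Very sparse gates).** *Let $k$ be an integer with $1\le k\le\log n/(5\log\log n)$, and let $n^k\le s\le\exp(\log^3n)$. Then $T(n,\le Cs)\ge(csk/n)^n$.*

**Theorem 3.5 (Upper bounds).** *For $n\le s\le2^{n-1}$, we have $G\le C\kappa_1$ and $G\le C\max(\sqrt\kappa,\log n)$. If $\kappa_2\le\log^2n$, then $G\le C\sqrt{\kappa_2}$.*

*Proof of Theorem 3.2.* The upper bounds follow from Theorem 3.5, since $\kappa_1\ge c\log^2n$ in Part 1 and $\kappa=\kappa_1\le C\log^2n$ in Part 2.

For the lower bounds, use $T(n,s)\ge T(n-1,\le s)$. Apply Theorem 3.3, or Theorem 3.4 with the largest admissible $k$, to the pair $(n-1,\lfloor s/C'\rfloor)$ with $C'$ a large constant. This changes $\kappa$ by a bounded factor, and makes it at least $\kappa_0$ in Part 1. The missing dimension costs a factor at most $Cs\le C2^n$. If $s\le C'n$, the bound $T(n,s)\ge1$ suffices. ∎

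## 4. The Lower Bound

The sum of the points of a cap is a piecewise constant function of the weights. We approximate it by an injective continuous map. If this map expands volume and the approximation is close, then the sum must take many values.

*Proof of Theorem 3.3.* For large $\kappa_0$, the hypothesis implies $s\ge n^{200}$.

**Step 1. Choosing the main weights.** Let $\eta=2^{-\lceil25\log_2n\rceil}$. A *comb* is a group of $m_0=\log_2(16/\eta)$ inputs with nominal weights $8,4,\dots,\eta$. Its nominal values are the multiples of $\eta$ in $[0,16)$. We use three combs, at most $2r$ *idle* inputs of nominal weight zero, and $d$ *main* inputs, where
$$\Lambda=\min(\log s,\kappa_2),\qquad r=\lfloor\min(\Lambda/10,n^{2/3})\rfloor,\qquad d=n-3m_0-2r.$$
Put $H_0=\log s-(3m_0+r)\log2$. Then $H_0\asymp\log s$ and $d\log2-H_0\asymp\kappa_2$.

Let $\theta$ be uniform in $[(b-1)_+,b]^d$. As $b$ grows, the expected entropy of $P_\theta$ decreases continuously from $d\log2$ to zero. Choose $b$ so that it equals $H_0$, and set
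$$\beta=\min(b,1),\qquad k=ne^{-b},\qquad \sigma=b\sqrt k.$$
Every coordinate of $P_\theta$ has mean of order $k/n$, and at most $1/2$.

If $b\le1$, then $\kappa_2\asymp nb^2$ and $\log s\asymp n$. If $b\ge1$, then $\log s\asymp kb$, $\kappa_1\asymp k$ and $\kappa_2\asymp n$. In both cases,
$$\beta^2k\asymp\kappa,\qquad \sigma\le C\min(\sqrt n,\ \Lambda/\sqrt\kappa).\tag{4.1}$$

The entropy of $P_\theta$ is a sum of $d$ independent terms, each varying by at most $Cbk/n$. Its variance is thus at most $C\sigma^2$. Divide the box into cubes of side $\tau=\beta/n\ge n^{-2}$. At least half of these cubes contain a point $\theta^0$ whose entropy is $H_0+O(\sigma)$.

**Step 2. Choosing the threshold.** Fix such a cube and such a point, and write $P=P_{\theta^0}$. Choose the integer $q$ that maximizes the $P$-measure of
$$Y=\{x\in\{0,1\}^d:\ q\le\langle\theta^0,x\rangle<q+1\}.$$
By maximality and the exponential form of $P$,
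$$\#\{x:\langle\theta^0,x\rangle\le q+27\}\le C|Y|.\tag{4.2}$$

We also have $P(Y)\ge c/\kappa$. For $b\le1$, this follows from Chebyshev's inequality. For $b\ge1$, both $|x|$ and $\langle\theta^0,x\rangle-(b-1)|x|$ have variance $O(k)$, so $O(k)$ unit intervals carry half of the law of $\langle\theta^0,x\rangle$.

Bernstein's inequality now places $q$ within $C\sigma\sqrt{\log\kappa}$ of the mean of $\langle\theta^0,x\rangle$. Hence
$$\log|Y|=\log P(Y)+\log Z_{\theta^0}+q+O(1)=H_0+O(\sigma\sqrt{\log\kappa}).$$
By (4.1), the error is at most $r/4$ when $\kappa_0$ is large. So there is an integer $m\in[0,2r]$ with
$$s/2<2^{3m_0+m}|Y|\le s.\tag{4.3}$$
In particular $|Y|\ge n^{90}$. Keep only the cubes with the most frequent value of $m$. They form a fraction at least $1/n$ of all the cubes. From now on we use $m$ idle inputs, and $N=d+3m_0+m$ inputs in total.

Attach to each retained cube a box $Q$ of parameters. The main weights $\theta$ range over the cube. Each comb or idle weight exceeds its nominal value by a number in $[0,\eta/(2n)]$; call the vector of these weights $w$. The threshold $t$ ranges over $[q+24,q+25]$.

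Write $x=(x^\circ,x^*)\in\{0,1\}^N$, where $x^\circ$ is the main part, and define
$$a_x=\Big(\frac{x^\circ}{\sqrt k},\frac{x^*}{n},-\frac1n\Big),\qquad \omega=(\sqrt k\,\theta,\ nw,\ nt),\qquad \ell(x)=\langle\omega,a_x\rangle.$$
In the coordinates $\omega$, the union $\Omega$ of the boxes lies in the centered ball of radius $n^3$. Since $n-d=O(n^{2/3})$,
$$\operatorname{vol}\Omega\ge n^{-1}(\beta\sqrt k)^d(\eta/2)^{N-d}\ge(c\sqrt\kappa)^n.\tag{4.4}$$

For parameters in $Q$, every point with $\ell(x)\le\eta$ belongs to
$$X=\{x:\langle\theta^0,x^\circ\rangle\le q+27\}.$$
By (4.2) and (4.3), $|X|\le Cs$. So all our caps $\{\ell<0\}$ have size at most $Cs$. On $X$ we also have $|x^\circ|\le Ck$. This is trivial for $b\le2$, and otherwise follows from $(b-1)|x^\circ|\le q+27\le Cbk$. Hence $\|a_x\|\le C$ on $X$.

**Step 3. A second moment bound.** Let $f$ be bounded, supported in $[-\eta,\eta]$, and of integral zero. Let $y_x$ be vectors in a Euclidean space, of norm at most $C$ for $x\in X$. We claim that, for uniform parameters in $Q$,
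$$\mathbb E\Big\|\sum_xf(\ell(x))y_x\Big\|^2\le Cs\|f\|_2^2+Cs^2n^{-20}\|f\|_1^2.\tag{4.5}$$

Expand the square as a sum over pairs $x,x'\in X$. The uniform threshold gives each $\ell(x)$ a density at most one. This bounds the diagonal terms.

There are at most $Cns^2/|Y|$ pairs $x\ne x'$ whose main parts differ in at most one coordinate. For each, $(\ell(x),\ell(x'))$ has density at most $2n/\eta$. Together they contribute at most $Cs^2n^{-63}\|f\|_1^2$.

For any other pair, the main parts differ in two coordinates $i,j$. By symmetry assume $x_i=1$ and $x_i'=0$. Let $\bar f$ be the antiderivative of $f$ supported in $[-\eta,\eta]$, so that $\|\bar f\|_1\le2\eta\|f\|_1$. Averaging over $\theta_i$ turns $f(\ell(x))$ into $(\bar f(e+\tau)-\bar f(e))/\tau$, where $e$ is the value of $\ell(x)$ at the smallest allowed $\theta_i$. The variables $t$ and $\theta_j$ give $(\ell(x'),e)$ a density at most $1/\tau$. Therefore
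$$|\mathbb Ef(\ell(x))f(\ell(x'))|\le4\eta\tau^{-2}\|f\|_1^2\le4n^{-21}\|f\|_1^2,$$
which proves (4.5).

**Step 4. Smoothing the Chow parameters.** Let $\varphi_\delta$ be the uniform density on $[-\delta,\delta]$. For every $\omega\in\mathbb R^{N+1}$, define
$$\chi=\sum_{\ell(x)<0}a_x,\qquad \Psi_\delta=\sum_x\Big(\int_{\ell(x)}^\infty\varphi_\delta\Big)a_x,\qquad M_\delta=\frac ns\sum_x\varphi_\delta(\ell(x))\,a_xa_x^{\mathsf T}.$$
Take $\delta_j=16^jn/s$ for $0\le j\le J=\lceil4\log_2n\rceil$. Then $s\delta_j\le16n^{17}$ and $\delta_j\le\eta$. Two applications of (4.5) give
$$\mathbb E\|\Psi_{\delta_j}-\chi\|^2\le Cn16^j,\qquad \mathbb E\|M_{\delta_j}-M_\eta\|_F^2\le Cn16^{-j}.$$
By Markov's inequality and a union bound, there is a set $\Omega'\subset\Omega$ with at least half the volume on which, for all $j$,
$$\|\Psi_{\delta_j}-\chi\|^2\le Cn32^j,\qquad \|M_{\delta_j}-M_\eta\|_F^2\le Cn8^{-j}.\tag{4.6}$$

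Choose $\alpha_j$ proportional to $8^{-j}$ with sum one, and put
$$\Psi=\sum_j\alpha_j\Psi_{\delta_j}-n^{-3}\omega,\qquad M=\sum_j\alpha_jM_{\delta_j}.$$
Then $\|\Psi-\chi\|\le C\sqrt n$ on $\Omega'$. The piecewise linear map $-\Psi$ is the gradient of a strictly convex function, so it is injective. Its derivative is $(s/n)M+n^{-3}I$ almost everywhere.

**Step 5. Bounding the Jacobian.** Let $\mathcal N(A,\lambda)$ be the number of eigenvalues of $A$ below $\lambda$. We prove in Appendix A that, everywhere on $\Omega$,
$$\begin{gathered}\mathcal N(M_\eta,c)\le\frac{Cn\log k}{k}+Cn^{2/3},\\ \mathcal N(M_\eta,c/k)\le Cn^{2/3},\qquad \mathcal N(M_\eta,n^{-4})\le14.\end{gathered}\tag{4.7}$$
By (4.6), at most $Cn2^{-j}$ eigenvalues of $M_{\delta_j}-M_\eta$ have magnitude at least $2^{-j-1}$. Since $M\succeq\alpha_jM_{\delta_j}$, Weyl's inequalities give
$$\mathcal N(M,c16^{-j})\le\mathcal N(M_\eta,2^{-j})+Cn2^{-j}\quad\text{on }\Omega'.$$
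At $j=J$, the left side is at most 14. By (4.7), its sum over $j$ is at most
$$Cn+Cn\frac{\log^2k}{k}+Cn^{2/3}J=O(n).$$
Thus the eigenvalues of $M$, apart from the smallest 14, have product at least $e^{-Cn}$. As $s\le2^n$, on $\Omega'$ we obtain
$$|\det D\Psi|\ge e^{-Cn}n^{-42}(s/n)^{N-13}\ge c^n(s/n)^N.$$

**Step 6. Comparing volumes.** By injectivity and (4.4), $\Psi(\Omega')$ has volume at least $(c\sqrt\kappa)^n(s/n)^N$. It is covered by balls of radius $C\sqrt n$ centered at the values of $\chi$, and each ball has volume at most $C^n$. Since $\chi$ depends only on the cap,
$$T(N,\le Cs)\ge(c\sqrt\kappa)^n(s/n)^N.$$
Finally, $s/2\le2^N$ by (4.3). Lemma 2.1 supplies the remaining $n-N$ inputs, with a factor at least $s/(2n)$ for each. ∎

## 5. Very Sparse Gates

For small $s$ we can do better than $\sqrt\kappa$. We insert inputs one at a time, as in Lemma 2.1, and arrange that the gate also records their approximate order of insertion.

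*Proof of Theorem 3.4.*

**Step 1. The construction.** Put $h=n-\lceil2n^{1/4}\rceil$ and $J=\lceil k\log k\rceil$. Use three kinds of inputs:

- $h$ main inputs $x$;
- *selectors* $y$, of which $D_j=\lceil e^{j(1-1/k)}\rceil$ have level $j$, for $0\le j\le J$;
- $L$ idle inputs $z$, where $s/2<2^Lk\binom hk\le s$.

There are at most $n^{1/4}$ selectors and at most $n^{1/4}$ idle inputs. Force the unused inputs to be zero.

Choose a chain $V_0\supset\dots\supset V_J$ of sets of main inputs, of sizes $h_j=\lceil he^{-j/k}\rceil$. Its *windows* are $W_j=V_j\setminus V_{j+1}$ for $j<J$, and $W_J=V_J$. Each has size $O(n/k)$, so there are at least $(ck)^h$ chains. Since $h_j\ge cn/k$,
$$\binom{h_j}{i}\asymp e^{-ij/k}\binom hi\qquad(i\le k).\tag{5.1}$$

With $R_j=(10n)^{n+J-j}$ and $R$ sufficiently large, consider the caps
$$R\,(2|x|+|y|-2k-1)+\langle v,x\rangle-\langle t,y\rangle+\langle\epsilon,z\rangle<0.$$
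For $j<J$, the weights $v_i$ in $W_j$ lie in $(R_j,4R_j)$, and the selector weights $t_i$ of level $j$ lie in $(2R_j,3R_j)$. The $i$th input of $W_J$ has weight of magnitude less than $(10n)^i$. Selector weights of level $J$ lie in $(0,1)$, and idle weights lie in $(0,1/n)$.

**Step 2. Size of the caps.** If a true point has $|x|=k$ and a selector of level $j$, then $x\subset V_j$. Every other true point has either $|x|=k$ and $y=0$, or $|x|=k-i$ and $|y|\le2i+1$ for some $i\ge1$. By (5.1), the cap has size at most
$$2^L\binom hk\Big(C\sum_je^{-j/k}+1+\sum_{i\ge1}(2k/n)^i(2n^{1/4})^{2i+1}\Big)\le Cs.$$

**Step 3. Counting the caps of one chain.** Fix $t,\epsilon$, and choose the $v_i$ one at a time, from $W_J$ up to $W_0$. Keep all these numbers linearly independent over $\mathbb Q$.

Consider an input of $W_j$ with $j<J$. Combine it with a selector of level $j$, any $k-1$ inputs of $V_{j+1}$, and any $z$. The resulting point changes its label at a critical value of $v_i$ in $(R_j,4R_j)$. These critical values are distinct, and their number is
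$$2^LD_j\binom{h_{j+1}}{k-1}\ge cs/n.$$
Different gaps between them give different caps, whatever the later choices are.

For the $i$th input of $W_J$, with $i\ge k$, use the earlier inputs of $W_J$ instead. The critical values again lie in the allowed range, and their number is
$$2^LD_J\binom{i-1}{k-1}\ge\frac{cs}{n}\Big(\frac{i}{eh_J}\Big)^k.$$
The last factors have product at least $e^{-2kh_J}=e^{-O(n)}$. So each chain gives at least $c^n(s/n)^{h-k}$ caps. This is at least $(cs/n)^n$, because $(n-h+k)\log s=o(n)$.

**Step 4. Recovering the chain.** Consider the true points with $|x|=k$ and one selector. An input of $W_j$ occurs in such a point with each level less than $j$, and with no level greater than $j$. A cap therefore leaves at most two possible windows for each input, and arises from at most $2^n$ chains. Multiplying by the number of chains completes the proof. ∎

## 6. The Upper Bounds

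We need the following entropy estimate, proved in Appendix B.

**Lemma 6.1 (Entropy of a halfspace).** *If a closed halfspace contains $y\in[0,1]^n$ and exactly $N$ vertices of the cube, then $H(y)\le\log N+8\log n$.*

*Proof of Theorem 3.5.* Schläfli's bound covers $s>2^n/17$, so assume $s\le2^n/17$. Reflecting coordinates costs a factor $2^n$ and lets us count only caps with nonnegative weights.

**Step 1. The first bound.** Let $a$ be the mean of a cap $A$ of size $s$. Then $a_i\le1/2$, and $H(a)\le9\log s$ by Lemma 6.1. Put $\varepsilon=\sqrt{\log s/(2n)}$. The coordinates with $a_i\le\varepsilon$ have sum at most $18\kappa_1$, and the others have sum at most $13\log s$. Since $\kappa_1\ge n\varepsilon^3$,
$$\sum_i\sqrt{na_i}\le n\sqrt{18\kappa_1}+13\sqrt{n/\varepsilon}\,\log s\le Cn\sqrt{\kappa_1}.\tag{6.1}$$
By Chow's theorem, the integer vector $sa$ determines $A$. With $D=s\kappa_1/n$, inequality (6.1) leaves at most
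$$e^{Cn}\Big(\sum_{j\ge0}e^{-\sqrt{j/D}}\Big)^n\le(CD)^n$$
such vectors. Hence $G\le C\kappa_1$.

**Step 2. Reduction to small subsets.** A set shattered by the caps of size $s$ has at most $n+1$ points and lies in one of these caps. By Pajor's lemma, it suffices, up to a factor $C^n$, to count the $n$-element sets $B$ contained in some cap $A$ of size $s$.

Let $\bar b$ be the mean of $B$. There are $(n+1)^n$ possible means, and at most $e^{nH(\bar b)}$ sets with mean $\bar b$. So the sets with $H(\bar b)\le\log s-3\log n$ number at most $(s/n)^n$. Discard them, and fix a cap $A$ for each remaining $B$.

**Step 3. Rigidity of the mean.** Write $A=\{\ell<0\}$, where $\ell(x)=\langle\theta,x\rangle-t$ vanishes at no vertex and $\theta\ge0$. By continuity, we can scale $\ell$ so that
$$\nu(x)=\frac{e^{-\ell(x)_+}}{16s}$$
is a probability measure. Let $\pi$ be its mean, and define
$$\Delta(y)=\log(16s)+\ell(y)_+-H(y).$$
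For $u\ge0$, the halfspace $\{\ell\le u\}$ contains at most $16se^u$ vertices. Thus $\Delta\ge-8\log n$ by Lemma 6.1. If a distribution $\mu$ has mean $y$, then Jensen's inequality gives $\Delta(y)\le\mathrm{KL}(\mu\|\nu)$. In particular $\Delta(\pi)\le0$.

The binary entropy has second derivative at most $-1/u$ at $u$. Evaluating $\Delta$ at $(y+\pi)/2$ therefore yields
$$\sum_i(\sqrt{y_i}-\sqrt{\pi_i})^2\le4\Delta(y)+64\log n.\tag{6.2}$$
The right side is $O(\log n)$ for $y=a$ and for $y=\bar b$.

Let $F=\{i:\ a_i>4\pi_i\text{ or }n\pi_i<\log n\}$. By (6.2), $\sum_{i\in F}\pi_i\le C\log n$. Put
$$V(y)=\sum_{i\notin F}\frac{y_i}{n\pi_i}+\sum_{i\in F}\frac{y_i}{\log n}.$$
All coefficients are at most $1/\log n$, and $y_i\le2\pi_i+2(\sqrt{y_i}-\sqrt{\pi_i})^2$. So (6.2) gives $V(y)\le C+8\Delta(y)/\log n$. Using the Gibbs variational formula, we conclude that
$$V(\bar b)\le C,\qquad \log\mathbb E_\nu e^{33V}=\max_\mu\big(33\,\mathbb E_\mu V-\mathrm{KL}(\mu\|\nu)\big)\le C.\tag{6.3}$$

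**Step 4. Rounding the weights.** Sort the coordinates outside $F$ into buckets according to $z_i=\lfloor\sqrt{n\pi_i}\rfloor$. Suppose $i,j$ share a bucket and $\theta_j=\theta_i+\gamma$ with $\gamma>0$. Swapping the two coordinates gives
$$\pi_i-\pi_j\ge(1-e^{-\gamma})\,\nu\{x_i=1,\ x_j=0,\ x\notin A\}.$$
Since $\nu$ is nonincreasing in each coordinate, the last probability is at least $\pi_i/2-a_i/16\ge\pi_i/4$. Also $\pi_i-\pi_j\le2\sqrt{\pi_i/n}$. Hence the weights in the bucket of any coordinate $j$ lie in an interval of length $16/\sqrt{n\pi_j}$.

Round each weight outside $F$ to the smallest or largest weight of its bucket, independently and without bias. Let $\ell'$ be the resulting affine function. Hoeffding's lemma gives $\mathbb Ee^{|\ell'(x)-\ell(x)|}\le2e^{32V(x)}$. By (6.3) and Markov's inequality, some rounding satisfies
$$\sum_xe^{-\ell'(x)_+}(1+V(x))\le Cs,\qquad \sum_{x\in B}\big(\lceil\ell'(x)_+\rceil+V(x)\big)\le Cn.\tag{6.4}$$
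Fix it. The *type* of $B$ consists of $F$, the numbers $z_i$ for $i\notin F$, and the directions of rounding. It partitions the coordinates into the singletons of $F$ and $O(\sqrt n)$ other parts. The rounded weights are constant on each part.

**Step 5. Sampling.** Form a random set $R\subset\{0,1\}^n\times\{0,\dots,n^2\}$ by including each $(x,u)$ independently with probability $(n/s)e^{-u}$. Let
$$R_B=\{(x,u)\in R:\ \ell'(x)\le u\}.$$
Say that $R$ *captures* $B$ if it contains $(x,\lceil\ell'(x)_+\rceil)$ for every $x\in B$, and if $\sum_{(x,u)\in R_B}(1+V(x))\le Cn$. By (6.4), the first condition has probability at least $(cn/s)^n$. Given the first, the second has probability at least $1/2$ for a suitable $C$.

Now fix $R$. By Chow's theorem, $R_B$ is determined by the type, its cardinality, the sum of its values $u$, and its coordinate sums over the parts. If $B$ is captured, the sums indexed by $F$ total at most $Cn\log n$. They can be chosen in at most $C^n(\log n)^{|F|}$ ways, and the other sums in $n^{O(\sqrt n)}$ ways. Given $R_B$, there are at most $2^{Cn}$ choices for $B$.

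**Step 6. Counting the types.** By (6.1) and (6.2), $\sum z_i\le Cn\sqrt{\kappa_1+\log n}$. Also $H(\pi)\ge\log s$, so Pinsker's inequality gives
$$\sum_i(\pi_i-1/2)^2\le\kappa_2/2.\tag{6.5}$$
It follows that $\sum|z_i-\sqrt{n/2}|\le Cn\sqrt{\kappa_2}$. For a given $F$, there are thus at most $C^ng^{n-|F|}$ types, where $g=\min(\sqrt{\kappa_1+\log n},\sqrt{\kappa_2})$.

Taking the expected number of captured sets, we obtain
$$G^n\le C^n\max_F\ g^{n-|F|}(\log n)^{|F|}.$$
This proves $G\le C\max(\sqrt\kappa,\log n)$. If $\kappa_2\le\log^2n$, then (6.5) and $\sum_{i\in F}\pi_i\le C\log n$ force $|F|=O(\log^2n)$. In that case $G\le C\sqrt{\kappa_2}$. ∎

## 7. Conclusion and Open Problems

A threshold gate with $s$ true points carries $\log_2(s/n)+\log_2G$ bits per synapse. We have determined this quantity within an additive constant, except when
$$\frac{\log^2n}{\log\log n}<\log s<\log^3n.$$
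In that window our bounds on $G$ differ by a factor at most $C\log\log n$, and we have not closed this gap.

It also remains to find the limit of $G/\sqrt n$ when $s=2^{\alpha n}$, if it exists, and the analogue of Theorem 3.2 for polynomial threshold gates.

## Appendix A. The Spectrum of a Slab: Proof of (4.7)

Fix parameters in a box $Q$. Let
$$Y^+=\{x\in\{0,1\}^d:\ q-1\le\langle\theta^0,x\rangle<q+2\}.$$
By (4.2), $|Y^+|\asymp|Y|$. Recall that $P(Y)\ge c/\kappa\ge c/k$, and that $P$ is constant on $Y$ up to a factor $e$. A subscript on $\mathbb E$ denotes the uniform average over a set.

**Step 1. Most main directions.** Let $\Pi$ project onto the eigenvectors of $\mathbb E_Yxx^{\mathsf T}$ with eigenvalues below $c_1k/n$, and let $D$ be its rank. Then $\|\Pi x\|^2\le2c_1Dk/n$ on at least half of $Y$. On the other hand, $\|\Pi x\|^2$ has $P$-expectation at least $cDk/n$. For small $c_1$, Talagrand's inequality gives $c/k\le Ce^{-cDk/n}$. Hence
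$$D\le Cn\log k/k.\tag{A.1}$$

**Step 2. All main directions but one.** By Chernoff's inequality, at least half of $Y$ satisfies $ck\le|x|\le2d/3$. For such $x$ and for $v\perp(1,\dots,1)$, the spectrum of the complete bipartite graph gives
$$\sum_{i\in x,\,j\notin x}(v_i-v_j)^2\ge\min(|x|,d-|x|)\,\|v\|^2\ge ck\|v\|^2.$$
Each point $x'=x-e_i+e_j$ lies in $Y^+$, and $(v_i-v_j)^2\le2\langle v,x\rangle^2+2\langle v,x'\rangle^2$. A point of $Y^+$ takes part in at most $Ckn$ such swaps. Summing over $x$ gives
$$\mathbb E_{Y^+}\langle v,x\rangle^2\ge c\|v\|^2/n.\tag{A.2}$$

**Step 3. Passing to the thin slab.** Let $S$ consist of the points $x\in\{0,1\}^N$ with $x^\circ\in Y^+$ whose three nominal comb values add up to the multiple of $\eta$ nearest to $t-\langle\theta,x^\circ\rangle$, with ties rounded down. Then $|\ell|\le\eta$ on $S$.

The required sum lies in $[21,27]$. So we may choose any two comb values freely in $[6,10)$, and the third has exactly one admissible value. Each $x^\circ\in Y^+$ therefore has $\asymp2^m/\eta^2$ extensions in $S$. By (4.3), $|S|\asymp s\eta$, and so
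$$v^{\mathsf T}M_\eta v\ge cn\,\mathbb E_S\langle v,a_x\rangle^2.\tag{A.3}$$
For $v$ supported on the main coordinates, this is at least $c(n/k)\,\mathbb E_{Y^+}\langle v,x\rangle^2$. There are only $O(n^{2/3})$ other coordinates, so (A.1) and (A.2) prove the first two claims of (4.7).

**Step 4. The remaining directions.** Impose 14 linear conditions on $v$: its main coordinates sum to zero, its threshold coordinate vanishes, and it vanishes on the inputs of nominal weights $8,4,2,1$ in each comb. Put $f(x)=\langle v,a_x\rangle$ and $\rho^2=\mathbb E_Sf^2$. Consider the following moves.

- Switch on a given idle input.
- Transfer a given digit of weight at most one from one given comb to another.
- For a given $i\ge0$, replace the digit $2^{-i}$ of comb 1 by the digits $2^{-i-1}$ of combs 1 and 2.

Digits of weight at most one are unrestricted in $[6,10)$. By Step 3, each move is thus an injection from a constant fraction of $S$ into $S$. It changes $f$ by a fixed amount, which must then be $O(\rho)$.

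Let $\gamma_{a,i}$ be the coefficient in $f$ of the digit $2^{-i}$ of comb $a$. The last two moves give
$$|\gamma_{a,i}-\gamma_{a',i}|\le C\rho,\qquad |\gamma_{1,i+1}|\le\tfrac12|\gamma_{1,i}|+C\rho.$$
Since $\gamma_{1,0}=0$, all comb coefficients are $O(\rho)$. The first move gives the same bound for the idle coefficients.

The corresponding part of $v$ thus has squared norm at most $Cn^3\rho^2$, and the main part of $f$ has $L^2(S)$ norm at most $Cn\rho$. By (A.2), $\|v\|^2\le Cn^4\rho^2$. Now (A.3) gives $v^{\mathsf T}M_\eta v\ge cn^{-3}\|v\|^2$, which proves the third claim. ∎

## Appendix B. Entropy of a Halfspace: Proof of Lemma 6.1

Reflect coordinates and enlarge the halfspace slightly, without adding vertices, so that it becomes $\langle\theta,x\rangle\le t$ with $\theta\ge0$ and $t>0$. By continuity, we can scale $(\theta,t)$ so that $S=\langle\theta,x\rangle$ has mean $t-1$ under $P_\theta$.

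Since $u^2e^{-u}\le1$ for $u\ge0$, the variance of $S$ is at most $n$. By Cantelli's inequality, each of the events $S\le t$ and $S\ge t-2$ has probability at least $1/(n+1)$.

Draw two independent points from $P_\theta$. With probability at least $(n+1)^{-2}-2n^{-3}$, the first satisfies $S\le t$, the second satisfies $S\ge t-2$, and neither uses a weight above $4\log n$. Change the first point into the second, one coordinate at a time. On this event, one of the $n+1$ points along the way satisfies
$$t-2-4\log n\le S\le t.$$
Each of these points has law $P_\theta$, so this slab has probability at least $cn^{-3}$. Each vertex in it has probability at most $e^2n^4e^{-t}/Z_\theta$. Hence $N\ge n^{-8}e^tZ_\theta$.

Finally, Gibbs' inequality gives $H(y)\le\log Z_\theta+\langle\theta,y\rangle\le\log Z_\theta+t$. ∎
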